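\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Almost-Sure Safety of Stochastic Control Barrier Functions:\\ Exact Tests for the Barrier Inequality and the Peak Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 2023 letter of So, Clark and Fan proves that a stochastic reciprocal control barrier function (RCBF) keeps a diffusion safe with probability one. We sharpen both the hypothesis and the conclusion of this theorem. First, we consider inequalities that bound the drift of a barrier from below by a continuous function of its value and its variance, falling at most linearly in the variance. We give an integral test that is necessary and sufficient for such an inequality to make all non-exploding trajectories of all systems safe. Next, we determine how light the tail of the peak control $u_T^*$ on $[0,T]$ can be when inputs are unconstrained. Let $\psi\ge0$ be nondecreasing. On a compact safe set where control and noise both act across the boundary, there is a safe RCBF feedback with $\E e^{\psi(u_T^*)}<\infty$ from every interior state if and only if $\int^\infty\psi(r)r^{-2}\dd r<\infty$. Started near the boundary, no adapted controller does better. Finally, for uniformly nondegenerate systems in chain form, with control of relative degree $d$ and noise of relative degree $j\le d$, we find the corresponding exact test for adapted controllers. It shows that safety is compatible with $\E\exp((u_T^*)^\alpha)<\infty$ exactly when $\alpha<(2j-1)/d$.
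\end{abstract}

\section{Introduction}

The letter \cite{so} showed that the stochastic zero control barrier function (ZCBF) condition of \cite{clark} does not give safety with probability one, and proved that the reciprocal (RCBF) condition does. From this it derived a modified ZCBF condition. The resulting controls are unbounded, as noted in \cite{wang21}, and \cite{so} used Feller's test to examine which power rates of divergence are enough. Two questions remain. Exactly which barrier inequalities guarantee safety? And how large do safe controls have to be?

On the first question, Nishimura and Hoshino \cite{nh} allow the drift of the reciprocal barrier $B$ to be as large as $\gamma B$, in line with Khasminskii's non-explosion test \cite{khas}. Nonlinear sufficient conditions of Osgood type are also known for non-explosion \cite{narita,lanwu}. For deterministic systems, Konda, Ames and Coogan \cite{konda} characterized the admissible comparison functions, and our question is the stochastic counterpart of theirs. It differs from the converse problem of whether a given system has some certificate, studied for finite-horizon safety in \cite{xue}.

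On the second question, Lasry and Lions \cite{ll} treated state constraints with running costs of power type. Recent works obtain safe controls from Doob's $h$-transform and show that they minimize a quadratic cost \cite{wtah,de}. For related elliptic equations with general gradient terms, solvability is governed by integral conditions of Keller--Osserman type \cite{fqs}. The control results concern integrated effort, whereas an actuator is limited by the peak. We know of no earlier characterization of the possible tails of the peak.

In this letter, we first give an exact test for barrier inequalities (Theorem~\ref{thm:test}). It contains the almost-sure guarantees of \cite{so,nh} and has a closed form in the usual cases. Next, for compact safe sets of relative degree one, we strengthen the conclusion of the RCBF theorem by an optimal bound on the peak control (Theorem~\ref{thm:one}). Finally, we obtain safety with an optimal bound for systems in chain form of any relative degree (Theorem~\ref{thm:chain}). The tools are classical: Feller's test, dynamic programming, exponential martingales, Girsanov's theorem and switched high-gain feedback.

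\section{Main Theorems and Two Simple Examples}

On a filtered probability space with the usual conditions and a Brownian motion $W$, consider
\begin{equation}\label{eq:sde}
 \dd x_t=\big(f(x_t)+g(x_t)u_t\big)\dd t+\sigma(x_t)\dd W_t,\qquad x_t\in\R^{n_x},\quad u_t\in\mathcal U\subseteq\R^{n_u}.
\end{equation}
Let $h:\R^{n_x}\to\R$ be continuous, and put $C=\{h\ge0\}$ and $D=\{h>0\}\ne\emptyset$. On $D$, we assume that $h$ is $C^2$ and that $f,g,\sigma$ are locally Lipschitz. Gradients are row vectors, and
\[
 \Lg\phi=\nabla\phi\,(f+gu)+\tfrac12\tr(\sigma\T\nabla^2\phi\,\sigma),\qquad \mu=\Lg h,\qquad v=|\nabla h\,\sigma|^2 .
\]
Thus $\mu_t$ and $v_t$ are the drift and the variance rate of $h_t=h(x_t)$.

A \emph{trajectory} from $x_0\in D$ is a continuous adapted process $(x_t)_{t\ge0}$, with a progressively measurable control $u$, that solves \eqref{eq:sde} before $\tau=\inf\{t:h_t=0\}$. The control may depend on the whole past and need only be locally integrable on $[0,\tau)$. As in \cite{so}, continuity of $x$ excludes explosion; for the controllers we construct, non-explosion is proved. A trajectory is \emph{safe} if $\tau=\infty$ a.s., and \emph{safe on $[0,T]$} if $\tau>T$ a.s. Its peak control is $u_T^*=\esssup_{t\le T}|u_t|$.

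An RCBF is a function $B\in C^2(D)$ for which there are class-$\mathcal K$ functions $\alpha_i$ such that, at each point of $D$ and for some $u\in\mathcal U$,
\begin{equation}\label{eq:rcbf}
 1/\alpha_1(h)\le B\le1/\alpha_2(h),\qquad \Lg B\le\alpha_3(h).
\end{equation}
The main theorem of \cite{so} says that trajectories obeying \eqref{eq:rcbf} are safe. We place it in the following family of conditions.

\begin{defn}[Barrier inequality]\label{def:ineq}
Let $c>0$, and let $V\subseteq[0,\infty)$ be a closed interval, possibly a single point, that contains a positive number. Let $F:(0,c]\times V\to\R$ be continuous, with $F(y,v)/(1+v)$ bounded below on $[\varepsilon,c]\times V$ for each $\varepsilon>0$. The inequality
\begin{equation}\label{eq:ineq}
 v_t\in V\quad\text{and}\quad\mu_t\ge F(h_t,v_t)\qquad\text{for a.e. $t<\tau$ with $h_t\le c$}
\end{equation}
is \emph{valid} if, for every system \eqref{eq:sde} and every $h$, each trajectory that satisfies it a.s.\ is safe.
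\end{defn}

The set $V$ records what is known about the noise, and $V=[0,\infty)$ assumes nothing. Call a Borel function $\nu:(0,c]\to V$ a \emph{profile} if $\nu$ and $1/\nu$ are bounded on each $[\varepsilon,c]$. Let $p_\nu$ solve the linear equation
\begin{equation}\label{eq:ode}
 -p_\nu'(y)=\frac{2}{\nu(y)}\Big(1+F(y,\nu(y))\,p_\nu(y)\Big),\qquad p_\nu(c)=1 .
\end{equation}
Explicitly, with $G(y)=2F(y,\nu(y))/\nu(y)$,
\begin{equation}\label{eq:explicit}
 p_\nu(y)=e^{\int_y^cG}+\int_y^c\frac{2}{\nu(z)}\,e^{\int_y^zG}\dd z>0 .
\end{equation}

\begin{thm}[Exact test]\label{thm:test}
Let $p(y)=\inf_\nu p_\nu(y)$, where $\nu$ ranges over all profiles. The inequality \eqref{eq:ineq} is valid if and only if
\[
 \int_0^cp(y)\dd y=\infty .
\]
If the integral is finite, some uncontrolled scalar diffusion with $h(x)=x$ and coefficients smooth on $(0,\infty)$ satisfies \eqref{eq:ineq} and is not safe.
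\end{thm}

We turn to the size of the controls. Throughout, $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing.

\begin{assum}\label{as:one}
$\mathcal U=\R^{n_u}$ and $C$ is compact. On $\R^{n_x}$, $h$ is $C^2$ and $f,g,\sigma$ are locally Lipschitz. Neither $\nabla h\,g$ nor $\nabla h\,\sigma$ vanishes on $\{h=0\}$. By compactness, we fix $c>0$ such that neither vanishes on the layer $\{0\le h\le c\}$.
\end{assum}

\begin{thm}[RCBFs with optimal peak control]\label{thm:one}
Under Assumption~\ref{as:one}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\int_1^\infty\psi(r)\,r^{-2}\dd r<\infty$.
\item[(ii)] There are an RCBF and a locally Lipschitz feedback on $D$ satisfying \eqref{eq:rcbf} such that, from every $x_0\in D$, the closed loop is safe and $\E e^{\psi(u_T^*)}<\infty$ for all $T$.
\item[(iii)] For some $T>0$, some trajectory with $0<h(x_0)<c$ is safe on $[0,T]$ and has $\E e^{\psi(u_T^*)}<\infty$.
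\end{enumerate}
\end{thm}

At higher relative degree the control does not appear in $\mu$, so it cannot be used directly to enforce \eqref{eq:ineq}. We treat the following class of systems.

\begin{assum}[Chain form]\label{as:chain}
$\mathcal U=\R^{n_u}$, and $f,g,\sigma$ are globally Lipschitz. There are integers $1\le j\le d$ and $C^3$ functions $\xi_1=h,\xi_2,\dots,\xi_d$ of the state such that, for all $u$,
\[
 \Lg\xi_i=\xi_{i+1}\quad(i<d),\qquad \Lg\xi_d=f_d+g_du,
\]
and $\sigma_i:=\nabla\xi_i\,\sigma$ vanishes for $i<j$. For some $K\ge1$, we have on $C$
\[
 |f_d|\le K(1+|\xi|),\qquad K^{-1}\le|g_d|\le K,\qquad |\sigma_j|\ge K^{-1},\qquad \max_i|\sigma_i|\le K .
\]
\end{assum}

\begin{thm}[Any relative degree]\label{thm:chain}
Under Assumption~\ref{as:chain}, let $x_0\in D$ and $q=d/(2(d-j)+1)$. If
\begin{equation}\label{eq:q}
 \int_1^\infty\Big(\frac{\psi(r)}{r^2}\Big)^{q}\dd r<\infty,
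\end{equation}
then some switched feedback gives a safe trajectory from $x_0$ with $\E e^{\psi(u_T^*)}<\infty$ for all $T$. If \eqref{eq:q} fails, then for every $T>0$, every trajectory that is safe on $[0,T]$ has $\E e^{\psi(u_T^*)}=\infty$.
\end{thm}

For $\psi(r)=r^\alpha$ with $\alpha>0$, condition \eqref{eq:q} reads $\alpha<(2j-1)/d$.

\begin{exmp}[Controlled Brownian motion]
Let $\dd x=u\dd t+\dd W$ and $h(x)=x$. The feedback $u=1/x$ satisfies the modified ZCBF condition of \cite{so}. Its closed loop is a three-dimensional Bessel process, so $\Pr(u_T^*>r)$ has order $1/r$ and even $\E u_T^*$ is infinite. Theorem~\ref{thm:chain} with $d=j=1$ gives a safe controller whose tail is $O(\exp(-r/\log^{1+\varepsilon}r))$, for any given $\varepsilon>0$. No safe controller has a tail that is $O(\exp(-r/\log r))$.
\end{exmp}

\begin{exmp}[Double integrator]
Let $h$ be the position of a unit mass driven by a force $u$. If white noise perturbs the force, then $d=j=2$ and the critical exponent is $3/2$. If it enters the equation for the position, then $d=2$, $j=1$ and the critical exponent is $1/2$. Neither exponent is attained.
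\end{exmp}

\section{The Integral Test Decides Safety With Probability One}

We first recall the part of Feller's test that we need.

\begin{thm}[Feller's test {\cite[Theorem 5.5.29]{ks}}]\label{thm:feller}
Let $f$ and $\nu>0$ be smooth on $(0,\infty)$, and let $\dd x=f(x)\dd t+\sqrt{\nu(x)}\dd W$ with $x_0>0$. If
\[
 \int_0^c\int_y^c\frac2{\nu(z)}\exp\Big(\int_y^z\frac{2f}{\nu}\Big)\dd z\dd y<\infty,
\]
then, with positive probability, $x$ reaches $0$ or $\infty$ in finite time.
\end{thm}

This test covers one profile. For a general trajectory $v_t$ is not a function of $h_t$, so we need one barrier that works for all variances. The next lemma shows that $p$ provides it.

\begin{lem}\label{lem:p}
\textup{(a)} $p$ and $1/p$ are bounded on each $[\varepsilon,c]$.
\textup{(b)} There are profiles $\nu_n$ with $p_{\nu_n}\downarrow p$ pointwise.
\textup{(c)} For each $v\in V$, in the sense of distributions on $(0,c)$,
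\begin{equation}\label{eq:dist}
 \tfrac v2\,p'+F(\cdot,v)\,p+1\ge0 .
\end{equation}
\end{lem}

\begin{proof}
(a) Any $p_\nu$ bounds $p$ from above. Choose $K\ge1$ with $F\ge-K(1+v)$ on $[\varepsilon,c]\times V$. Wherever $p_\nu\le1/K$ in this interval, \eqref{eq:ode} gives $p_\nu'\le2Kp_\nu$. Hence $p_\nu\ge e^{-2Kc}/K$ on $[\varepsilon,c]$ for every $\nu$.

(b) Given profiles $\nu_1,\nu_2$, let $\nu=\nu_1$ where $p_{\nu_1}\le p_{\nu_2}$, and $\nu=\nu_2$ elsewhere. Two locally Lipschitz functions have the same derivative a.e.\ on the set where they agree. So $\min(p_{\nu_1},p_{\nu_2})$ solves \eqref{eq:ode} for $\nu$ and equals $p_\nu$. By the Lindel\"of property, the infimum of the continuous functions $p_\nu$ is the infimum of countably many of them. Their successive minima give the sequence.

(c) Let $v>0$, $0<y<z\le c$ and $E(y)=\exp(-\int_y^c2F(s,v)/v\dd s)$. Replace a profile $\nu$ by the constant $v$ on $(0,z)$, integrate \eqref{eq:ode} from $y$ to $z$, and take the infimum over $\nu$. This gives
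\[
 E(y)p(y)\le E(z)p(z)+\int_y^z\frac{2E(s)}v\dd s .
\]
Thus $(Ep)'+2E/v$ is a nonnegative measure. Since $E$ is positive and $C^1$, with $E'=2FE/v$, this is \eqref{eq:dist}. If $0\in V$, the case $v=0$ follows by letting $v\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\textbf{Case 1: the integral diverges.} Put $H(y)=\int_y^{c/2}p$, so that $H(0+)=\infty$. Take a trajectory satisfying \eqref{eq:ineq}, and fix $0\le s<T$ and $0<\varepsilon<\eta<c/2$. On the event $A=\{s<\tau,\ \eta<h_s<c/2\}$, define
\[
 \zeta=T\wedge\inf\{t\ge s:h_t\notin(\varepsilon,c/2)\},\qquad \zeta_N=\zeta\wedge\inf\{t\ge s:v_t>N\}.
\]
Since $v_t$ is continuous on $[s,\zeta]$, each path has $\zeta_N=\zeta$ for large $N$.

Let $p_\delta$ be the convolution of $p$ with a nonnegative mollifier of width $\delta$, and let $H_\delta(y)=\int_y^{c/2}p_\delta$. Mollify \eqref{eq:dist} and use the uniform continuity of $F$ on compact sets. For fixed $N$ and all small $\delta$, we get
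\[
 \tfrac v2\,p_\delta'(y)+F(y,v)\,p_\delta(y)\ge-2\qquad\text{for } y\in[\varepsilon,c/2],\ v\in V\cap[0,N].
\]
By \eqref{eq:ineq}, the drift $-\mu_tp_\delta(h_t)-\frac12v_tp_\delta'(h_t)$ of $H_\delta(h_t)$ is therefore at most $2$ on $[s,\zeta_N]$. Its diffusion coefficient is bounded there, so $\E[H_\delta(h_{\zeta_N});A]\le H_\delta(\eta)+2T$. Letting $\delta\to0$ and then $N\to\infty$ gives
\begin{equation}\label{eq:hit}
 H(\varepsilon)\Pr(A,\ h_\zeta=\varepsilon)\le H(\eta)+2T .
\end{equation}

Suppose that $\Pr(\tau<\infty)>0$. By continuity of paths, there are rational $s,T,\eta$ such that, with positive probability, $s<\tau<T$, $h_s>\eta$, and $h_t<c/2$ on $[s,\tau)$. On this event, $A$ occurs and $h_\zeta=\varepsilon$ for every $\varepsilon<\eta$. This contradicts \eqref{eq:hit} as $\varepsilon\to0$.

\textbf{Case 2: the integral converges.} We build one smooth profile $\nu$ with $\int_0^cp_\nu<\infty$. Let $y_k=2^{-k}c$ and $J_k=[y_{k+1},y_k]$ for $k\ge0$. By Lemma~\ref{lem:p}(a) and (b), there are profiles $\nu_k$ with
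\begin{equation}\label{eq:near}
 \int_{J_k}p_{\nu_k}<2\int_{J_k}p,\qquad p_{\nu_k}(y_{k+1})<(1+2^{-k})\,p(y_{k+1}).
\end{equation}
Fix a positive $v_*\in V$. On $J_k$, the profile $\nu_k$ is an a.e.\ limit of smooth $V$-valued functions that equal $v_*$ near both endpoints and are uniformly bounded above and away from zero. By dominated convergence in \eqref{eq:explicit}, we may take $\nu_k$ to be of this form on $J_k$ and keep \eqref{eq:near}. Setting $\nu=\nu_k$ on each $J_k$ then defines a smooth profile.

Let $\Lambda_k=\prod_{i<k}(1+2^{-i})\le e^2$. We claim that $p_\nu(y_k)\le\Lambda_kp(y_k)$. This holds for $k=0$. If it holds for $k$, then $p_\nu(y_k)\le\Lambda_kp_{\nu_k}(y_k)$. On $J_k$ both functions solve the same equation \eqref{eq:ode}, whose source term is positive, and $\Lambda_k\ge1$. So $p_\nu\le\Lambda_kp_{\nu_k}$ on $J_k$, and \eqref{eq:near} gives the claim for $k+1$. Summing over $k$ also gives $\int_0^cp_\nu\le2e^2\int_0^cp<\infty$.

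Extend $\nu$ by $v_*$ beyond $c$. Choose a smooth $f$ on $(0,\infty)$, bounded on $[c,\infty)$, with
\[
 F(y,\nu(y))\le f(y)\le F(y,\nu(y))+\nu(y)\qquad(0<y\le c).
\]
The diffusion $\dd x=f\dd t+\sqrt\nu\dd W$, stopped at $0$, satisfies \eqref{eq:ineq}. By \eqref{eq:explicit}, the integral in Theorem~\ref{thm:feller} is at most $e^{2c}\int_0^cp_\nu<\infty$. The coefficients are bounded on $[c,\infty)$, so $x$ cannot reach $\infty$ in finite time. Hence it reaches $0$ with positive probability.
\end{proof}

\section{Sharp ZCBF and RCBF Conditions}

The conditions in use are affine in the variance. For them the test has a closed form.

\begin{cor}[ZCBF conditions]\label{cor:z}
Let $a,b$ be continuous on $(0,c]$, let $V=[0,\infty)$, and set
\[
 S(y)=\exp\Big(2\int_y^ca\Big),\qquad m(y)=\max\Big\{1,\ \max_{y\le z\le c}b(z)S(z)\Big\}.
\]
The inequality $\mu\ge a(h)v-b(h)$ is valid if and only if $\int_0^cS(y)/m(y)\dd y=\infty$.
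\end{cor}

\begin{proof}
We show that $p=S/m$. The positive function $\varphi=p_\nu/S$ satisfies $\varphi(c)=1$ and
\[
 -\varphi'=\frac2{\nu S}\,(1-bS\varphi).
\]
Fix $y<c$. On $[y,c]$ the right side is positive wherever $\varphi<1/m(y)$. Hence $\varphi(y)\ge1/m(y)$ for every profile. If $m(y)=1$, constant profiles tending to infinity approach this bound.

Otherwise, let $1<m'<m(y)$, and choose a nondegenerate interval $J\subseteq[y,c]$ on which $bS\ge m'$. Take $\nu=1/N$ on $J$ and $\nu=N$ elsewhere, and let $N\to\infty$. On $J$ we have $-\varphi'\le(2N/S)(1-m'\varphi)$, so $\varphi\le1/m'+o(1)$ at the left end of $J$. On the rest of $[y,c]$, $\varphi$ changes by $o(1)$. Thus $\inf_\nu\varphi(y)\le1/m'$. Now let $m'\uparrow m(y)$.
\end{proof}

The condition of \cite{clark} has $a=0$, and this fails whatever $b$ is. The modified condition $\mu-v/h\ge-h^2\alpha_3(h)$ of \cite{so} passes, as does the condition $\mu-v/h\ge-\gamma h$ of \cite{nh}. Near the boundary, both can be weakened to
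\[
 \mu-\frac{v}{2h}\ge-\gamma\,h\log\frac1h\qquad(\gamma>0),
\]
since here $S/m$ has order $1/(y\log(1/y))$. This inequality ceases to be valid if the factor $1/2$ is lowered or the logarithm is raised to a power greater than one.

\begin{cor}[RCBF conditions]\label{cor:r}
Let $z_0>0$ and let $\beta:[z_0,\infty)\to\R$ be continuous. Consider positive functions $B\in C^2(D)$ with $B\to\infty$ as $h\to0$. The condition ``$\Lg B\le\beta(B)$ whenever $B\ge z_0$'' guarantees safety for all systems and all such $B$ if and only if
\[
 \int_{z_0}^\infty\frac{\dd z}{\max\{1,\ \max_{[z_0,z]}\beta\}}=\infty .
\]
\end{cor}

\begin{proof}
Replace $h$ by $1/B$, extended by zero outside $D$, and put $c=1/z_0$. Then $\Lg B=-\mu/h^2+v/h^3$. So the condition is that of Corollary~\ref{cor:z} with $a(y)=1/y$ and $b(y)=y^2\beta(1/y)$. Here $S=c^2/y^2$ and $bS=c^2\beta(1/y)$. Substitute $z=1/y$; the factor $c^2$ does not affect convergence.
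\end{proof}

The main theorem of \cite{so} is the case of constant $\beta$. Indeed, under \eqref{eq:rcbf}, $B\ge1/\alpha_2(1)$ implies $h\le1$ and so $\Lg B\le\alpha_3(1)$. For increasing $\beta$, sufficiency is the familiar Osgood-type criterion \cite{narita,lanwu}. In general the running maximum cannot be dropped. For example, $\beta(z)=1+z^2\sin^2z$ has $\int^\infty\dd z/\beta=\infty$, so it keeps every deterministic system safe, but it fails the test.

\section{RCBFs Attain the Optimal Tail of the Peak Control}

The lower bound in Theorem~\ref{thm:one} comes from a constraint on the ratio of drift to variance, the quantity singled out in \cite{so}. It needs neither a power law nor the Markov property, and is proved in Appendix~\ref{app:log}.

\begin{lem}[Logarithmic integral]\label{lem:log}
Let $\zeta$ be a stopping time. Suppose that $Y_t=y_0+\int_0^t\mu_s\dd s+M_t$ is nonnegative up to time $\zeta$, where $y_0>0$ and $M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle_t=\int_0^tv_s\dd s$. Put
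\[
 R=\inf\{r\ge0:\mu_t\le rv_t\text{ for a.e. }t<\zeta\}\in[0,\infty],\qquad w(r)=-\log\Pr(R>r).
\]
\begin{enumerate}
\item[(a)] If $\zeta=\infty$ and $\langle M\rangle_\infty=\infty$ a.s., then $\int_0^\infty w(r)\,r^{-2}\dd r\le2y_0$. Equality is possible.
\item[(b)] If $\zeta<\infty$ and $Y_\zeta\ge\ell$ a.s.\ for a constant $\ell>y_0$, then for every $r_0>0$,
\[
 \int_{r_0}^\infty\frac{w(r)}{r^2}\dd r\le\frac{2y_0}{1-e^{-2r_0(\ell-y_0)}} .
\]
\end{enumerate}
\end{lem}

Part (a) resembles Bode's integral. The initial margin $y_0$ is a fixed budget, and making large ratios rare in one range leaves less of it for other ranges.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\textbf{(i) implies (ii).} For a smooth function $\rho>0$ on $(0,\infty)$, chosen below, set
\[
 u=K_0\,(1+\rho(h))\,(\nabla h\,g)\T .
\]
On the layer, $|\nabla h\,g|$ is bounded below, while $v$ and the uncontrolled drift of $h$ are bounded. So there are constants $K_0,K_1$, independent of $\rho$, such that
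\begin{equation}\label{eq:fb}
 \mu\ge\rho(h)\,v\ \text{ on }\{0<h\le c\},\qquad |u|\le K_1(1+\rho(h))\ \text{ on }D .
\end{equation}
Let $\chi$ be a smooth probability density supported in $(1,2)$, and define
\[
 \Phi(r)=\log r+2\int_1^2\chi(s)\,\psi\big(K_1(1+rs)\big)\dd s\qquad(r>0).
\]
Then $\Phi$ is smooth, $\Phi'(r)\ge1/r$, and $\Phi(r)\ge2\psi(K_1(1+r))$ for $r\ge1$. By (i), $\int_1^\infty\Phi(r)r^{-2}\dd r<\infty$, and monotonicity gives $\Phi(r)/r\to0$. Integration by parts shows that $\int_r^\infty\Phi'(s)s^{-1}\dd s$ is finite. This integral is at least $1/r$, so as a function of $r$ it is a decreasing diffeomorphism of $(0,\infty)$. Let $\rho$ be its inverse. Then
\[
 -\rho'=\rho/\Phi'(\rho)\le\rho^2 .
\]
The function $b=e^{\Phi\circ\rho}$ therefore satisfies $b(0+)=\infty$, $b'=-\rho b$ and $b''\le2\rho^2b$. For $B=b(h)$,
\[
 \Lg B\le-\rho(h)\,B\,\big(\mu-\rho(h)v\big).
\]
By \eqref{eq:fb}, $\Lg B\le0$ on $\{0<h\le c\}$. On the compact set $\{h\ge c\}$, $\Lg B\le K_2$ for some $K_2>0$. Hence \eqref{eq:rcbf} holds with $\alpha_1=\alpha_2=1/b$ and $\alpha_3(y)=K_2y/c$.

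The sublevel sets of $B$ are compact subsets of $D$. Stop the local solution when $B$ reaches $\lambda>B(x_0)$. It\^o's formula gives
\[
 \Pr\big(B(x_t)\text{ reaches $\lambda$ by time }T\big)\le\big(B(x_0)+K_2T\big)/\lambda .
\]
So the solution is global and safe, and $\E\sup_{t\le T}B(x_t)^{1/2}<\infty$. Finally, separating the cases $\rho<1$ and $\rho\ge1$ in \eqref{eq:fb} gives $e^{\psi(|u|)}\le e^{\psi(2K_1)}+B^{1/2}$. Since $u_t$ is continuous, its peak is attained, and (ii) follows.

\textbf{(ii) implies (iii).} Start from any point with $0<h<c$.

\textbf{(iii) implies (i).} Apply Lemma~\ref{lem:log}(b) to $Y_t=h_t+ct/T$, with $\zeta=T\wedge\inf\{t:h_t=c\}$ and $\ell=c$. Up to time $\zeta$ the state is in the layer, where $v$ is bounded below. So $R\le K_3(1+u_T^*)$ for a constant $K_3$. By Markov's inequality,
\[
 w\big(K_3(1+r)\big)\ge\psi(r)-\log\E e^{\psi(u_T^*)} ,
\]
and the lemma gives (i).
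\end{proof}

\section{Relative Degree Determines the Critical Tail}

Note that $q>1/2$. For a nondecreasing $\psi$ and any increasing geometric sequence $r_k>0$, condition \eqref{eq:q} is equivalent to
\begin{equation}\label{eq:sum}
 \sum_kr_k^{1-2q}\,\psi(r_k)^q<\infty .
\end{equation}
It is unchanged if we rescale the argument of $\psi$ or add a constant to $\psi$. The lower bound in Theorem~\ref{thm:chain} rests on the following lemma, proved in Appendix~\ref{app:chain}.

\begin{lem}\label{lem:chain}
Under Assumption~\ref{as:chain}, let $0<T\le1/(2dK^2)$, and take a trajectory that is safe on $[0,T]$. Put $a_t=f_d(x_t)+g_d(x_t)u_t$, $a^*=\esssup_{t\le T}|a_t|$ and $w(r)=-\log\Pr(a^*>r)$. Then $w$ is finite and satisfies \eqref{eq:q} in place of $\psi$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\textbf{Necessity.} Suppose that a trajectory is safe on $[0,T]$ and $\E e^{\psi(u_T^*)}<\infty$. Both properties persist when $T$ is decreased, so Lemma~\ref{lem:chain} applies. Let $N^*=\max_i\sup_{t\le T}|\int_0^t\sigma_i\dd W|$. The exponential martingale inequality gives $\Pr(N^*>r)\le2d\,e^{-r^2/(2K^2T)}$. Gronwall's inequality for $\xi$ gives $a^*\le K'(1+u_T^*+N^*)$ for a constant $K'$. Hence, for $r\ge1$,
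\[
 e^{-w(3K'r)}\le\Pr(u_T^*>r)+\Pr(N^*>r)\le K''e^{-\tilde\psi(r)},\qquad \tilde\psi(r)=\min\Big\{\psi(r),\frac{r^2}{2K^2T}\Big\}.
\]
By the lemma, $\tilde\psi$ satisfies \eqref{eq:q}. It is nondecreasing, so the integral over $[r,2r]$ shows that $\tilde\psi(r)/r^2\to0$. Thus $\tilde\psi=\psi$ for large $r$, and $\psi$ satisfies \eqref{eq:q}.

\textbf{Sufficiency.} The controller holds $\xi$ in a tube. When the noise pushes $\xi$ out, it gives up a small part of the safety margin and raises the gain.

\emph{Step 1: the controller.} Choose $\kappa\in\R^d$ such that the matrix $A$ given by $Az=(z_2,\dots,z_d,-\kappa\cdot z)$ is Hurwitz. Choose $\lambda>0$ and a symmetric $P\succeq I$ with $A\T P+PA\preceq-2\lambda P$. Put $\|z\|^2=z\T Pz$, and write $|P|$ for the operator norm. Let $L=(4|P|^{1/2})^d$ and $r_k=L^k$. Let $(\Delta_k)_{k\ge0}$ be a positive summable sequence with $1/2\le\Delta_{k+1}/\Delta_k\le2$, to be chosen in Step 3, and set $t_k=(\Delta_k/r_k)^{1/d}$.

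The controller runs through stages $k=k_0,k_0+1,\dots$. In stage $k$, let $\bar h_k$ be the value of $h$ at the start of the stage, and put
\[
 z_1=\frac{\xi_1-\bar h_k}{\Delta_k},\qquad z_i=\frac{t_k^{i-1}\xi_i}{\Delta_k}\quad(2\le i\le d),\qquad u=-\frac{g_d\T}{|g_d|^2}\,\big(f_d+r_k\,\kappa\cdot z\big).
\]
The stage ends, and the next one begins, when $\|z\|=1$.

For $2\le i\le d$, the scale $\Delta_kt_k^{1-i}=\Delta_k^{1-(i-1)/d}\,r_k^{(i-1)/d}$ of $\xi_i$ grows from one stage to the next by a factor of at least $L^{1/d}/2=2|P|^{1/2}$. Also, $z_1$ is reset to zero. Since $|z|\le\|z\|\le|P|^{1/2}|z|$, each new stage starts with $\|z\|\le1/2$. Take $k_0$ so large that the first stage does too, and that $\sum_{k\ge k_0}\Delta_k<\min\{1,h(x_0)\}$. Then throughout all stages
\begin{equation}\label{eq:band}
 |h_t-h(x_0)|\le\sum_{k\ge k_0}\Delta_k<h(x_0).
\end{equation}
In stage $k$ we have $t_k\le1$ and $|\xi_i|\le r_k$ for $i\ge2$. Hence $|u|\le K_1r_k$, where $K_1$ depends only on $K,d,\kappa$ and $h(x_0)$. The feedback is locally Lipschitz on $D$ and bounded during the stage, and $f,g,\sigma$ grow at most linearly. So each stage has a unique solution, which does not explode.

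\emph{Step 2: stages rarely end.} Since $r_kt_k^d=\Delta_k$, in stage $k$ we have $\dd z=Az\dd t/t_k+\dd N$, where the martingale $N$ satisfies
\[
 \tr\dd\langle N\rangle\le\varepsilon^2\frac{\dd t}{t_k},\qquad \varepsilon^2:=\frac{dK^2\,t_k^{2j-1}}{\Delta_k^2}=\frac{dK^2}{r_k^2\,(\Delta_k/r_k)^{1/q}} .
\]
Let $\gamma=\lambda/(2|P|)$ and $U=\exp(\gamma\|z\|^2/\varepsilon^2)$. By It\^o's formula, the drift of $U$ is at most
\[
 \frac{\gamma U}{t_k\varepsilon^2}\Big(-2\lambda\|z\|^2+|P|\varepsilon^2+2\gamma|P|\,\|z\|^2\Big)=\frac{\gamma U}{t_k}\Big(|P|-\frac{\lambda\|z\|^2}{\varepsilon^2}\Big)\le\frac\lambda{t_k}.
\]
The last inequality holds because $U\le e^{1/2}$ wherever the bracket is positive. Now $U$ starts at most at $e^{\gamma/(4\varepsilon^2)}$ and equals $e^{\gamma/\varepsilon^2}$ when the stage ends. Let $\pi_k$ be the probability that stage $k$ ends by time $T$. Optional stopping gives
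\begin{equation}\label{eq:stage}
 \pi_k\le\Big(1+\frac{\lambda T}{t_k}\Big)\exp\Big(-\gamma'r_k^2(\Delta_k/r_k)^{1/q}\Big),\qquad\gamma'=\frac{3\gamma}{4dK^2}.
\end{equation}

\emph{Step 3: the margins.} Set
\[
 \delta_k=r_k\Big(\frac{\psi(K_1r_{k+1})+k^2}{\gamma'r_k^2}\Big)^q,\qquad\Delta_k=\sum_{i\ge0}2^{-|k-i|}\delta_i .
\]
By \eqref{eq:sum} and $q>1/2$, the sequence $\delta_k$ is summable. So $\Delta_k$ has the properties required in Step 1. Moreover, $\Delta_k\ge\delta_k$, and $1/t_k\le r_k/\Delta_k\le(2L)^k/\Delta_0$ for $k\ge k_0$. Thus \eqref{eq:stage} gives
\[
 \sum_{k\ge k_0}\pi_k\,e^{\psi(K_1r_{k+1})}\le\sum_{k\ge k_0}\Big(1+\frac{\lambda T(2L)^k}{\Delta_0}\Big)e^{-k^2}<\infty .
\]
In particular $\pi_k\to0$, so a.s.\ only finitely many stages occur in any bounded time interval. The trajectory is therefore defined for all time, and it is safe by \eqref{eq:band}. Finally, $\E e^{\psi(u_T^*)}$ is at most $e^{\psi(K_1r_{k_0})}$ plus the sum above.
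\end{proof}

\section{Conclusion}

We have replaced the sufficient conditions of \cite{so} by an exact test for the barrier inequalities of Definition~\ref{def:ineq}. Under Assumption~\ref{as:one} or \ref{as:chain}, we have also characterized the moments of the peak control that are compatible with almost-sure safety. The test concerns guarantees for all systems, with coefficients required to be regular only inside $D$, so a particular system may be safe under an inequality that fails it. We leave open whether a memoryless feedback attains \eqref{eq:q} when $d\ge2$, and we have not treated the case $j>d$.

\appendix

\section{Proof of Lemma~\ref{lem:log}}\label{app:log}

We treat both parts together, taking $\ell=\infty$ in (a). Fix $0<r_0<r_1<\dots<r_N$, and put $\vartheta=1-e^{-2r_0(\ell-y_0)}$. Define $\tau_{-1}=0$ and the nondecreasing stopping times
\[
 \tau_k=\inf\Big\{t:\int_0^{t\wedge\zeta}(\mu_s-r_kv_s)^+\dd s>0\Big\}.
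\]
Let $A_k=\{\tau_k<\infty\}$ and $P_k=\Pr(A_k)$. For $k\ge0$ we have $A_k=\{R>r_k\}$, and $\tau_k<\zeta$ on $A_k$.

Let $Z=e^{-2r_kY}$, stopped at $\tau_k\wedge\zeta$. Before this time its drift is $2r_kZ(r_kv-\mu)\ge0$. So $Z$ is a submartingale with values in $[0,1]$. We claim that $Z_\infty\le e^{-2r_k\ell}$ outside $A_k$. In (b) this is the hypothesis. In (a), the martingale part of a bounded submartingale converges, so its quadratic variation is finite. Outside $A_k$ this gives $\int_0^\infty Z^2v\dd t<\infty$, which forces $Z_\infty=0$.

Optional stopping on $A_{k-1}$ now yields
\begin{equation}\label{eq:os}
 \E[e^{-2r_kY_{\tau_{k-1}}};A_{k-1}]\le\E[e^{-2r_kY_{\tau_k}};A_k]+e^{-2r_k\ell}(P_{k-1}-P_k).
\end{equation}
Put $\eta_{-1}=y_0$. When $P_k>0$, define $\eta_k\ge0$ by $e^{-2r_k\eta_k}=\E[e^{-2r_kY_{\tau_k}}\mid A_k]$. Assume inductively that $P_{k-1}>0$ and $\eta_{k-1}\le y_0$. The left side of \eqref{eq:os} is at least $P_{k-1}e^{-2r_k\eta_{k-1}}$. This is trivial for $k=0$, and follows from Jensen's inequality and $r_k>r_{k-1}$ otherwise. Since $\eta_{k-1}<\ell$, we get $P_k>0$ and
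\[
 0<P_{k-1}\,\varphi(\eta_{k-1})\le P_k\,\varphi(\eta_k),\qquad\varphi(\eta):=e^{-2r_k\eta}-e^{-2r_k\ell}.
\]
As $P_k\le P_{k-1}$, this gives $\eta_k\le\eta_{k-1}$ and continues the induction. On $[0,y_0]$ we have $-(\log\varphi)'\le2r_k/\vartheta$. Therefore
\[
 \frac1{r_k}\log\frac{P_{k-1}}{P_k}\le\frac2\vartheta\,(\eta_{k-1}-\eta_k).
\]
Sum over $0\le k\le N$, and sum by parts on the left, to obtain
\[
 \sum_{k=0}^{N-1}w(r_k)\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)+\frac{w(r_N)}{r_N}\le\frac{2y_0}\vartheta .
\]
The function $w$ is finite and nondecreasing. Refining the partition and then letting $r_N\to\infty$ proves (b). In (a) we have $\vartheta=1$, and we also let $r_0\to0$.

For equality in (a), let $\dd Y=\mu\dd t+\dd W$, with $\mu=2^k/y_0$ between the first visits of $Y$ to $2^{-k}y_0$ and to $2^{-k-1}y_0$, for $k\ge0$. From each level, the next one is reached with probability $e^{-1}$. So $Y$ stays positive, and $w(r)=\#\{k\ge0:2^k/y_0\le r\}$. The integral equals $\sum_{k\ge0}2^{-k}y_0=2y_0$. \qed

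\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We change the measure so that the noise overpowers every control level used so far. Safety then forces the control to escalate quickly, which keeps the cost of the change of measure small.

Write $I\phi(t)=\int_0^t\phi(s)\dd s$. Fix $N$, and let $r_k=2^kr_0$, with $r_0\ge1$ chosen below. Put $\tau_{-1}=0$ and
\[
 \tau_k=T\wedge\inf\Big\{t\le T:\int_0^t(|a_s|-r_k)^+\dd s>0\Big\},\qquad m_t=\sum_{k=0}^Nr_k\mathbf 1_{\{t>\tau_{k-1}\}},\qquad\theta=4I^{d-j}m .
\]
Then $\{\tau_k<T\}=\{a^*>r_k\}$, and $|a|\le m$ a.e.\ on $[0,\tau_N]$.

\emph{Step 1: the change of measure.} The process $\theta/|\sigma_j|$ is bounded on $[0,T]$. Define
\[
 E_t=\int_0^t\frac{\theta^2}{|\sigma_j|^2}\dd s,\qquad Z_t=\exp\Big(-\int_0^t\frac{\theta\,\sigma_j}{|\sigma_j|^2}\dd W-\frac{E_t}2\Big).
\]
By Girsanov's theorem \cite[Section 3.5]{ks}, $Z_T$ is the density of an equivalent probability measure $\Q$, under which $\tilde W=W+I(\theta\sigma_j\T/|\sigma_j|^2)$ is a Brownian motion on $[0,T]$. Integrating the chain gives
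\[
 h_t=\sum_{i=1}^d\frac{\xi_i(x_0)\,t^{i-1}}{(i-1)!}+I^da(t)+\sum_{i=j}^dI^{i-1}\Big(\int_0^\cdot\sigma_i\dd\tilde W\Big)(t)-\sum_{i=j}^dI^i\Big(\theta\,\frac{\sigma_i\sigma_j\T}{|\sigma_j|^2}\Big)(t).
\]
In the last sum, the term $i=j$ equals $I^j\theta$. Each term with $i>j$ has absolute value at most $K^2I^i\theta\le K^2T\,I^j\theta$, because $I^j\theta$ is nondecreasing and $T\le1$. By the bound on $T$, the last sum is at least $\frac12I^j\theta=2I^dm$. Since $h_{\tau_N}>0$ a.s.\ under $\Q$ as well,
\[
 I^dm(\tau_N)\le\sum_{i=1}^d|\xi_i(x_0)|+\sum_{i=j}^d\sup_{t\le T}\Big|\int_0^t\sigma_i\dd\tilde W\Big| .
\]
By Doob's inequality, each supremum has $\Q$-expectation at most $2K$. Put $s_k=\tau_N-\tau_{k-1}$ and $\Delta_k=r_ks_k^d$, so that $I^dm(\tau_N)=\sum_{k\le N}\Delta_k/d!$. By Markov's inequality, there is a constant $K_2$, independent of $r_0$ and $N$, such that
\[
 G=\Big\{\sum_{k=0}^N\Delta_k\le K_2\Big\}\qquad\text{has}\qquad\Q(G)\ge\tfrac12 .
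\]
Now fix $r_0$ with $r_0T^d>K_2$. On $G$ we then have $\tau_N=s_0<T$. In particular, $w(r_k)<\infty$ for all $k\le N$.

\emph{Step 2: the cost bounds the tail.} Let $H_k=\{\tau_k<T,\ E_{\tau_k}\le w(r_k)-2k-4\}$. The process $Z^2e^{-E}$ is a positive local martingale starting at $1$. By the Cauchy--Schwarz inequality,
\[
 \Q(H_k)=\E[Z_{\tau_k};H_k]\le\Pr(\tau_k<T)^{1/2}\,\E[Z_{\tau_k}^2;H_k]^{1/2}\le e^{-k-2}.
\]
These bounds sum to less than $1/2$. So some outcome in $G$ lies in none of $H_0,\dots,H_N$. Fix such an outcome. For it,
\begin{equation}\label{eq:wE}
 w(r_k)\le E_{\tau_k}+2k+4\qquad(0\le k\le N).
\end{equation}

\emph{Step 3: the cost is small.} On $[0,\tau_k]$, only the terms of $m$ with index $i\le k$ are nonzero. Put $\omega=1/(2q)=(d-j+\frac12)/d$, which lies in $(0,1)$. Minkowski's inequality in $L^2(0,\tau_k)$ gives
\[
 E_{\tau_k}^{1/2}\le4K\sum_{i=0}^kr_i\,s_i^{d-j+1/2}=4K\,r_k^{1-\omega}\sum_{i=0}^k2^{-(1-\omega)(k-i)}\Delta_i^{\omega}.
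\]
The last sum is a convolution with a summable sequence. Young's inequality in $\ell^{2q}$ therefore yields
\[
 \sum_{k=0}^Nr_k^{1-2q}E_{\tau_k}^{\,q}\le\Big(\frac{4K}{1-2^{-(1-\omega)}}\Big)^{2q}\sum_{i=0}^N\Delta_i\le\Big(\frac{4K}{1-2^{-(1-\omega)}}\Big)^{2q}K_2 .
\]
Since $\sum_kr_k^{1-2q}(2k+4)^q<\infty$, it follows from \eqref{eq:wE} that the deterministic sums $\sum_{k\le N}r_k^{1-2q}w(r_k)^q$ are bounded uniformly in $N$. This is \eqref{eq:sum} for $w$. \qed

\end{document}
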